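\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\EE{\mathsf E}
\def\PP{\mathsf P}
\def\RR{\mathbb R}
\def\CC{\mathcal C}
\def\cR{\mathcal R}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cA{\mathcal A}
\def\LX{\mathbb L_X}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{H\"older continuity of free-boundaries\\ in one dimensional, finite-horizon optimal stopping\\ with analytic or monotone data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

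\begin{abstract}
We consider finite-horizon optimal stopping of a non-degenerate, one dimensional diffusion with locally Lipschitz coefficients. The value $V$ is continuous and the stopping set is $\{x\le b(t)\}$. Near the boundary the gain $G$ is $C^{1,2}$ and $H:=G_t+\LX G<0$. Suppose that, near the boundary, $H$ is H\"older continuous and both $H$ and the coefficients are analytic in space, uniformly in time. We prove that $b$ is then locally H\"older continuous on $(0,T)$, with no monotonicity assumption on $b$, $H$ or $V-G$. The exponent is $1/2$ away from a locally finite set of times. At each of those times $b$ behaves like a $k$-th root, with $k\ge3$ odd, and every such $k$ occurs for Brownian motion with a constant running cost. Without analyticity we obtain the exponent $1/2$, which is optimal, if $b$ is increasing or if $H$ and $V-G$ are increasing in space.
\end{abstract}

\noindent\textbf{MSC2020 Classification:} 60G40, 60J60, 35R35, 35K20, 35B60.

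\medskip
\noindent\textbf{Key words:} optimal stopping, one dimensional diffusions, free-boundary problems, H\"older continuity, frequency function, unique continuation.

\section{Introduction}

This paper concerns the modulus of continuity of the optimal boundary in the problem
\begin{align}\label{V}
V(t,x):=\sup_{t\le\tau\le T}\EE_{t,x}\big[G(\tau,X_\tau)\big],
\end{align}
where $T$ is finite and $X$ is a real diffusion with generator $\LX$. We suppose that it is optimal to stop as soon as $X_t\le b(t)$, and that $H:=G_t+\LX G$ is strictly negative along the graph of $b$. Continuity of $b$ matters in applications because the integral equation for $b$ is usually shown to have a unique solution among continuous functions (cf.~\cite{Pe05}, \cite{PS}).

De Angelis \cite{DeA} gave general sufficient conditions for continuity on intervals where $b$ is monotone. For an increasing boundary he uses $H<0$, together with H\"older continuity of $V$ or a moment bound on $G$. For a decreasing boundary he uses $H_x>0$ and $V_x\ge G_x$. Peskir \cite{Pe19} excluded discontinuities of the first kind for classes of two dimensional problems by means of smooth-fit. Cai, De Angelis and Palczewski \cite{CDP} treated locally monotone surfaces for jump-diffusions. These results give no modulus of continuity. De Angelis and Stabile \cite{DS} obtained Lipschitz boundaries, not necessarily monotone, from monotonicity of $H$ in space and global conditions on the derivatives of the data. De Angelis and Lamberton \cite{DL} gave conditions under which a Lipschitz boundary is $C^1$.

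In the theory of the parabolic obstacle problem, boundary points are divided into regular and singular ones, and the regular ones are well understood (cf.~\cite{BDM}, \cite{CPS}, \cite{LM13}, \cite{LM15}). The obstruction to continuity comes from singular points near which $V-G$ resembles a multiple of $(t-t_0)^+$. There $b$ moves with infinite speed. Such points have been studied in detail for the supercooled Stefan problem, where the operator is the heat operator and the solution is monotone in time. Herrero and Vel\'azquez \cite{HV} found that the correction to this profile can vanish to higher integer orders. Delarue, Nadtochiy and Shkolnikov \cite{DNS} described physical solutions, which may jump, and Munoz \cite{Mu} proved that their singular times are locally finite. Engelstein, Kim and Munoz \cite{EKM} classified these points by their order in any dimension, and excluded infinite order for non-trivial solutions defined on the whole space.

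Our main result (Theorem \ref{th-an}) replaces all monotonicity assumptions by a local regularity condition on the data. Assume that near the boundary $H$ is H\"older continuous, and that $H$ and the coefficients of $X$ are analytic in $x$, uniformly in $t$. Then $b$ is continuous on $(0,T)$. Moreover, at each time $t_0$, either $b$ is $1/2$-H\"older near $t_0$, or
\begin{align}\label{root}
b(t_0+s)-b(t_0)\sim-\kappa\,\sgn(s)\,|s|^{1/k}\qquad\text{as }s\to0,
\end{align}
for some $\kappa>0$ and some odd $k\ge3$. Times of the second type are isolated, and $b$ is $1/k$-H\"older near them. The same holds for arbitrary locally Lipschitz coefficients if $H$ is a H\"older function of time only. We also show that every odd $k\ge3$ occurs.

For data which are not analytic we prove that $b$ is locally $1/2$-H\"older if it is increasing, or if $H$ and $V-G$ are increasing in $x$ (Theorem \ref{th-mon}). This exponent is optimal. Compared with \cite{DeA}, the second case needs no monotonicity of $b$, and the diffusion may be time-inhomogeneous. In three respects we are more restrictive than \cite{DeA}: we take $G$ to be $C^{1,2}$ on both sides of the boundary, we always assume $H<0$ there, and we leave out the endpoints $0$ and $T$.

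To prove the main theorem we subtract from $V-G$ a corrector which vanishes at time $t_0$ and solves the equation of the continuation set up to an exponentially small error. We then show that the difference vanishes to finite order. For this we adapt the energy of Weiss \cite{We} and the frequency function of Poon \cite{Po}, in the form developed for obstacle problems by Figalli, Ros-Oton and Serra \cite{FRS} and used in \cite{EKM}. The dominant Hermite mode is selected as in \cite{FK} and \cite{MZ}. The corrector makes these tools work locally for variable data, and the shape of the stopping set turns the order of vanishing into a modulus of continuity.

Section 2 lists the assumptions. Section 3 contains the two theorems and their proofs. Section 4 shows that the exponents are sharp.

\section{Setting and Assumptions}

Let $B$ be a standard Brownian motion. Under $\PP_{t,x}$ the process $X$ solves
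\begin{align}
dX_s=\mu(s,X_s)ds+\sigma(s,X_s)dB_s,\qquad X_t=x,
\end{align}
and $\LX:=\frac12\sigma^2\partial_x^2+\mu\partial_x$. With $V$ as in \eqref{V}, let $\CC:=\{V>G\}$ and let $\tau_*$ be the first exit time of $(s,X_s)$ from $\CC$. The words increasing and decreasing are meant in the weak sense. We always assume the following.
\begin{itemize}
\item[(\textbf{A.1})] \emph{$\mu$ and $\sigma$ are locally Lipschitz on $[0,T]\times\RR$, $\sigma>0$, and $X$ does not explode.}
\item[(\textbf{A.2})] \emph{$G$ is upper semi-continuous and $V$ is continuous on $(0,T)\times\RR$.}
\item[(\textbf{A.3})] \emph{$V(s,X_s)$ is a supermartingale, and it is a martingale when stopped at $\tau_*$.}
\end{itemize}
Property (\textbf{A.3}) is the usual conclusion of the general theory (cf.~\cite{PS}, Chapter I).

\begin{ass}\label{ass}
There is a function $b:(0,T)\to\RR$ such that, for $0<t<T$, one has $(t,x)\in\CC$ if and only if $x>b(t)$.
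\end{ass}

By (\textbf{A.2}) the function $b$ is upper semi-continuous. Smoothness of $G$ is only needed near its graph.
\begin{itemize}
\item[(\textbf{A.4})] \emph{For each $t_0\in(0,T)$ there is an open rectangle $\cR$, centred at $(t_0,b(t_0))$, such that $G\in C^{1,2}(\cR)$.}
\end{itemize}
On $\cR$ we set $H:=G_t+\LX G$. The next three conditions refer to a given time $t_0$ and to a sufficiently small rectangle $\cR$. The first is used throughout, and the other two are alternatives.
\begin{itemize}
\item[(\textbf{C.1})] \emph{$H(t_0,b(t_0))<0$.}
\item[(\textbf{C.2})] \emph{$H$ and $V-G$ are increasing in $x$ on $\cR\cap\CC$.}
\item[(\textbf{C.3})] \emph{$H$ is H\"older continuous on $\cR$ and one of the following holds:}
\begin{itemize}
\item[(a)] \emph{for $t$ near $t_0$, the functions $\mu(t,\cdot)$, $\sigma(t,\cdot)$ and $H(t,\cdot)$ extend holomorphically to a fixed complex disc centred at $b(t_0)$, with a bound independent of $t$;}
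\item[(b)] \emph{$H$ does not depend on $x$ in $\cR$.}
\end{itemize}
\end{itemize}
Condition (\textbf{C.2}) is a non-strict form of the condition with the same name in \cite{DeA}. Condition (\textbf{C.3}) holds whenever $\mu$, $\sigma$ and $G$ are real analytic near $(t_0,b(t_0))$.

\begin{remark}\label{rem}
If $b$ is continuous at $t_0$, then $(t,b(t))$ is close to $(t_0,b(t_0))$ for $t$ near $t_0$. Any of (\textbf{C.1})--(\textbf{C.3}) which holds at $t_0$ then holds at all nearby times.
\end{remark}

We use the standard interior estimates for linear parabolic equations with bounded lower order coefficients: $W^{1,2}_p$ and H\"older estimates, the local maximum estimate for subsolutions, and the weak and full Harnack inequalities (cf.~\cite{Li}, Chapters VI and VII). Our equations run backward in time, so these estimates hold up to the \emph{earliest} time of a cylinder. We apply It\^o's formula to $W^{1,2}_p$ functions as in \cite{Kr}, Section 2.10. We also need two facts about continuous solutions of $W_s+W_{yy}=0$. The first is classical and the second is a special case of the theorem of \cite{ESS}.
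\begin{itemize}
\item[(F.1)] A solution on a rectangle $[s_1,s_2)\times(y_1,y_2)$ is analytic in $y$ for each $s\in[s_1,s_2)$.
\item[(F.2)] A solution on $[0,S)\times(y_1,\infty)$ which has polynomial growth and vanishes at $s=0$ is identically zero.
\end{itemize}

\section{H\"older continuity of the free-boundary}

Fix $t_0\in(0,T)$ at which (\textbf{C.1}) holds. Set $z_0:=(t_0,b(t_0))$, $u:=V-G$ and $h:=-H$. After shrinking $\cR$ we have $0<\ell\le h\le M$ on $\cR$.

We change the space variable to $y=F(t,x):=\sqrt2\int_0^x\sigma(t,x')^{-1}dx'$. The functions $F$ and $F_x>0$ are locally Lipschitz. Hence the change preserves H\"older continuity of the boundary, asymptotics of the form \eqref{root}, and monotonicity in space. On $\cR$ the process $Y_s:=F(s,X_s)$ solves $dY=\beta\,ds+\sqrt2\,dB$ with $\beta$ bounded and measurable, and $\partial_t+\LX$ becomes
\[
\cL:=\partial_t+\partial_y^2+\beta\partial_y .
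\]
We keep the letters $u,h,b$ in the new variable. Up to the exit from $\cR$ we have
\begin{align}\label{exit}
\PP\Big(\sup_{0\le s\le\delta}|Y_{t+s}-Y_t|\ge r\Big)\le2e^{-r^2/(16\delta)}\qquad\text{if }\|\beta\|_\infty\delta\le r/2 .
\end{align}

Let $\bar\tau$ be the exit time from a rectangle compactly contained in $\cR$. Then (\textbf{A.3}) and It\^o's formula give
\begin{align}\label{dpp}
u(t,y)=\sup_{t\le\tau\le\bar\tau}\EE_{t,y}\Big[u(\bar\tau,Y_{\bar\tau})\one_{\{\tau=\bar\tau\}}-\int_t^\tau h(s,Y_s)ds\Big].
\end{align}
This value is the strong solution of the associated variational inequality (cf.~\cite{BL}, Chapter 3). Thus $u\in W^{1,2}_{p,loc}(\cR)$ for all $p<\infty$, $u_y$ is continuous, and
\begin{align}\label{obst}
u\ge0,\qquad\cL u=h\one_{\{u>0\}}\quad\text{a.e. in }\cR.
\end{align}

We mostly work in coordinates $(s,y)$ centred at a point $z$ close to $z_0$, so that $u(s,y)$ stands for $u(z+(s,y))$. We write
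\[
Q_r:=\{|s|\le r^2,\ |y|\le r\},\qquad Q_r^+:=Q_r\cap\{s\ge0\}.
\]
The letter $\cK$ denotes a compact subset of the graph of $b$ lying in a small neighbourhood of $z_0$. We take $\cK=\{z_0\}$ until continuity of $b$ is known, and the graph over a short interval afterwards. Positive constants $c,C$ may change from line to line. They may depend on $\cK$ but not on $z\in\cK$, and the same applies to the meaning of ``small''. For $z=(t,b(t))\in\cK$ we define
\begin{align}
m_z(r):=\sup_{0\le y\le r}u(t,b(t)+y).
\end{align}
Both theorems will follow from lower bounds on $m_z$. We start with a growth lemma.

\begin{lemma}\label{l-growth}
Let $W$ be continuous on $Q^+_\rho$ with $0\le W\le A$, and let $W(s,Y_s)$ be a submartingale while $(s,Y_s)\in Q_\rho^+$. Let $\omega:(0,\rho]\to(0,\infty)$ satisfy $\omega(\rho)\ge1/A$ and $\omega(r')\le(r'/r)^A\omega(r)$ for $r\le r'$. Assume that for every $K\ge2$ there are $C_K,r_K>0$ such that
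\[
W(2r^2,y)\le C_K\,\omega(r)\qquad\text{for }|y|\le Kr,\ r\le r_K.
\]
Then $W\le C\omega(r)$ on $Q_r^+$ for $r\le\rho$, where $C$ depends only on these constants and on $\|\beta\|_\infty$. The same holds with $Q$ in place of $Q^+$.
\end{lemma}
\begin{proof}
Set $S(r):=\sup_{Q_r^+}W/\omega(r)$. Start the process in $Q_r^+$ and stop it when $s=2r^2$ or $|Y_s|=Kr$. For $r$ below some $r_1=r_1(K)$, estimate \eqref{exit} gives
\[
S(r)\le C_K+2K^Ae^{-(K-1)^2/48}S(Kr).
\]
Choose $K$ so that the coefficient of $S(Kr)$ is at most $1/2$. On $[r_1,\rho]$ we have $S\le A^2(\rho/r_1)^A$, so iteration bounds $S$ on $(0,\rho]$. The proof for $Q_r$ is identical.
\end{proof}

The next estimates are the usual quadratic growth and non-degeneracy for obstacle problems (cf.~\cite{CPS}), with one consequence of Assumption \ref{ass}.

\begin{lemma}\label{l-basic}
There is $C_0>0$ such that the following hold for small $r,\delta>0$, in coordinates centred at any point $z$ near $z_0$.
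\begin{itemize}
\item[(i)] If $u(z)=0$, then $u\le C_0r^2$ and $|u_y|\le C_0r$ on $Q_r$.
\item[(ii)] If $u(z)>0$, then $\sup_{Q_r^+}u\ge\ell r^2/4$.
\item[(iii)] If $u(z)=0$, then $u(-\delta,y)=0$ for $y\le-C_0\sqrt\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $u\ge0$ and $|\cL u|\le M$, Harnack's inequality gives $u(2r^2,y)\le C_Kr^2$ for $|y|\le Kr$. Since $\cL u\ge0$, Lemma \ref{l-growth} applies with $\omega(r)=r^2$ and gives $u\le C'r^2$ on $Q_r$. The bound on $u_y$ follows from the interior $W^{1,2}_p$ estimate.

(ii) The function $u-\frac\ell4(y^2+s)$ is a subsolution in $Q_r^+\cap\{u>0\}$. It is positive at the origin and non-positive where $u=0$. By the maximum principle it is positive at a point of $Q_r^+$ with $s=r^2$ or $|y|=r$.

(iii) Put $r:=C_0\sqrt\delta$ and suppose that $u(-\delta,-r)>0$. Apply the same argument to $u-\frac\ell4(y+r)^2$ on $[-\delta,0]\times[-2r,0]$. By Assumption \ref{ass}, $u$ vanishes on the side $s=0$. Hence $u>\ell r^2/4$ somewhere on the sides $y=0$ or $y=-2r$. On those sides $u\le C'\delta$, by (i) applied at $(0,0)$ and $(0,-2r)$. This is a contradiction if $C_0^2>4C'/\ell$.
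\end{proof}

Part (iii) and upper semi-continuity show that $b$ is left-continuous at $t_0$. In coordinates centred at $z\in\cK$ we have $u(0,y)>0$ for $y>0$, so (iii) also gives
\begin{align}\label{para}
u(s,y)>0\qquad\text{for small }s\ge0\text{ and }y>C_0\sqrt s .
\end{align}

Take $z_n\to z$ in $\cK$ and $r_n\downarrow0$, and set $u_n(s,y):=r_n^{-2}u(z_n+(r_n^2s,r_ny))$. By Lemma \ref{l-basic}(i) and interior estimates, along a subsequence $u_n$ and $\partial_yu_n$ converge locally uniformly on $\RR^2$. We call the limit $U$ of $u_n$ a \emph{blow-up}. It satisfies
\[
0\le U\le C_0(|s|+y^2),\qquad U_s+U_{yy}\ge0,\qquad U(0,y)=0\ \text{ for }y\le0.
\]
By \eqref{obst} and \eqref{para}, with $h_0:=h(z)$,
\begin{align}\label{Ueq}
U_s+U_{yy}=h_0\qquad\text{in }\{U>0\}\cup\{s>0,\ y>C_0\sqrt s\}.
\end{align}

\begin{lemma}\label{l-blow}
Let $U$ be a blow-up. If $U(0,\cdot)=0$ on $[0,1]$, or if $U_s+U_{yy}=h_0$ in all of $\{s>0\}$, then $U=h_0s$ for $s\ge0$.
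\end{lemma}
\begin{proof}
By (F.1), $U(0,\cdot)$ is analytic on $(0,\infty)$ in the first case and on $\RR$ in the second. In both cases it vanishes identically. For any $S>0$ we apply (F.2) to $U-h_0s$ on $[0,S)\times(C_0\sqrt S,\infty)$. This gives $U=h_0s$ for $y>C_0\sqrt s$.

Now fix $s>0$ and consider the component of $\{y:U(s,y)>0\}$ which contains $(C_0\sqrt s,\infty)$. On it $U(s,\cdot)$ is analytic, hence equal to $h_0s>0$. The component is therefore closed, so it is $\RR$.
\end{proof}

\begin{lemma}\label{l-crit}
(i) If $b$ is discontinuous at $t_0$, then $u>0$ on $(0,s_0)\times(-\rho,\rho)$ for some $s_0,\rho>0$, in coordinates centred at $z_0$. Moreover $m_{z_0}(r)=o(r^2)$ as $r\downarrow0$.

(ii) Let $b$ be continuous on a compact interval with graph $\cK$, and let $k\ge2$. If $m_z(r)\ge cr^k$ for $z\in\cK$ and small $r$, then $b$ is $1/k$-H\"older on that interval.
\end{lemma}
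\begin{proof}
(i) Since $b$ is left-continuous and upper semi-continuous at $t_0$, there are a small $\rho>0$ and $t_n\downarrow t_0$ with $b(t_n)\le b(t_0)-2\rho$. If $u(s,-\rho)=0$ for a small $s>0$, Lemma \ref{l-basic}(iii) gives $b(t_n)\ge b(t_0)-\rho-C_0\sqrt s$ for large $n$. This is impossible when $C_0\sqrt s<\rho$, which proves the first claim. Every blow-up at $z_0$ then falls under the second case of Lemma \ref{l-blow}, so $m_{z_0}(r)=o(r^2)$.

(ii) Let $t<t'$ be close. Lemma \ref{l-basic}(iii) gives $b(t')-b(t)\le C_0\sqrt{t'-t}$. If $r:=b(t)-b(t')>0$, then $u(t,\cdot)=0$ on $[b(t'),b(t)]$. Lemma \ref{l-basic}(i) at the points of this segment gives $cr^k\le m_{(t',b(t'))}(r)\le C_0(t'-t)$.
\end{proof}

We can now treat the monotone cases. Here $H$ is only continuous.

\begin{theorem}\label{th-mon}
Assume (\textbf{A.1})--(\textbf{A.4}) and Assumption \ref{ass}, and let (\textbf{C.1}) hold at $t_0\in(0,T)$. If $b$ is increasing near $t_0$, or if (\textbf{C.2}) holds at $t_0$, then $b$ is $1/2$-H\"older continuous in a neighbourhood of $t_0$.
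\end{theorem}
\begin{proof}
An increasing, upper semi-continuous function is right-continuous. So in the first case $b$ is continuous at $t_0$, and Lemma \ref{l-basic}(iii) gives $0\le b(t')-b(t)\le C_0\sqrt{t'-t}$ for $t<t'$ near $t_0$.

Assume now (\textbf{C.2}), so that $q:=u_y\ge0$. Set $K:=\max\{5,C_0+1\}$ and, for $z\in\cK$,
\[
\varphi(\xi):=e^{-\xi^2/4}\big((K^2-\xi^2)^+\big)^2,\qquad n_z(s):=\frac1s\int q(s,y)\varphi(y/\sqrt s)\,dy .
\]
We show that $n_z$ is bounded away from zero.

\emph{Step 1.} There is $\eta>0$ such that, for small $s$, the inequality $n_z(s)\le\eta$ implies $u(s,y)>0$ for $y\ge-K\sqrt s$. Otherwise we find a blow-up with $U(1,-K)=0$ and $U_y(1,\cdot)=0$ on $(-K,K)$. Then $U(1,\cdot)=0$ on $(-\infty,K]$. It is analytic on $(C_0,\infty)$, so it vanishes on $\RR$. As $U$ is a non-negative subsolution of polynomial growth, $U=0$ for $s\le1$. This contradicts \eqref{Ueq}.

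\emph{Step 2.} Let $\psi(s,y):=s^{-3/4}\varphi(\xi)$ with $\xi=y/\sqrt s$. For $|\xi|<K$ and $p:=K^2-\xi^2$ we compute
\[
\psi_{yy}-\psi_s=s^{-7/4}e^{-\xi^2/4}\big[8\xi^2+(2\xi^2-4)p+p^2/4\big].
\]
The bracket is strictly positive on $[-K,K]$. This is clear if $\xi^2\ge2$, and otherwise $p\ge23$. Since $|\beta\psi_y|\le Cs^{-5/4}$, we get $\psi_s-\psi_{yy}+\beta\psi_y\le0$ for small $s$.

In $\cR\cap\CC$ we have $q_s+q_{yy}+(\beta q)_y=h_y\le0$ in the sense of distributions. On a time interval where $n_z<\eta$, the support of $\psi$ lies in $\CC$ by Step 1. There
\[
\frac{d}{ds}\big(s^{1/4}n_z(s)\big)=\frac d{ds}\int q\psi\,dy\le\int q\,(\psi_s-\psi_{yy}+\beta\psi_y)\,dy\le0,
\]
so $n_z$ is decreasing. It follows that $n_z(s)\ge\min\{\eta,n_z(s_1)\}$ for $s\le s_1$, provided $s_1$ is small.

\emph{Step 3.} Fix a small $\rho>0$ and suppose that $n_z(s_1)=0$. Then $\{s_1\}\times[0,\rho]\subset\CC$ by Step 1, and $q(s_1,0)=0$. The weak Harnack inequality for the supersolution $q$, together with continuity, gives $q(s_1,\cdot)=0$ on $[0,\rho]$. Hence $u(s_1,\rho)=u(s_1,0)\le C_0s_1$. But $u(0,\rho)\ge c$ for $z\in\cK$ by compactness, so this is impossible for small $s_1$. Thus $z\mapsto n_z(s_1)$ is positive and continuous on $\cK$, and Step 2 gives $n_z(s)\ge c$ for $s\le s_1$.

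\emph{Step 4.} Suppose that $m_{z_j}(r_j)/r_j^2\to0$ for some $z_j\in\cK$ and $r_j\downarrow0$. By Lemma \ref{l-blow} the corresponding blow-ups equal $h_0s$ for $s\ge0$. Then $n_{z_j}(r_j^2)\to0$, contrary to Step 3. Therefore $m_z(r)\ge cr^2$ for $z\in\cK$ and small $r$.

With $\cK=\{z_0\}$, Lemma \ref{l-crit}(i) shows that $b$ is continuous at $t_0$. By Remark \ref{rem} the same argument shows that it is continuous near $t_0$. We take for $\cK$ the graph over a short interval and conclude by Lemma \ref{l-crit}(ii).
\end{proof}

Without (\textbf{C.2}) the bound $m_z(r)\ge cr^2$ can fail, as Proposition \ref{p-k} shows. Under (\textbf{C.3}), which is in force up to the end of the proof of Theorem \ref{th-an}, we prove that $m_z$ still vanishes to finite order. That condition enters only through the next lemma, where we truncate a divergent series at an order proportional to $1/s$.

\begin{lemma}\label{l-corr}
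There are $\rho>0$, $\alpha\in(0,\frac12]$ and, for each $z\in\cK$, a function $\Phi$ on $Q_{3\rho}^+$ such that $\Phi(0,\cdot)=0$, $\Phi\ge\ell s/2$ and
\begin{align}\label{corr}
|\cL\Phi-h|\le Ce^{-c/s},\qquad|\Phi_y|+|\Phi_{yy}|\le Cs,\qquad|\Phi/s-h|+|\Phi_s-h|\le Cs^\alpha .
\end{align}
For $s>0$ the functions $\Phi$ and $\Phi_y$ are continuous in $(z,s,y)$.
\end{lemma}
\begin{proof}
The estimates are unaffected by the change of variable, so we work with the original variable $x$. Let $t$ be the time coordinate of $z$ and define
\[
\Phi_0(s,x):=\int_0^sh(t+s',x)\,ds',\qquad\Phi_{n+1}(s,x):=-\int_0^s(\LX\Phi_n)(s',x)\,ds',
\]
with the coefficients of $\LX$ evaluated at time $t+s'$. H\"older continuity of $h$ gives $\Phi_0/s=h+O(s^\alpha)$. In case (b) of (\textbf{C.3}) we take $\Phi=\Phi_0$.

In case (a), Cauchy's estimates show that $\LX$ has norm at most $Cd^{-2}$ from bounded holomorphic functions on a disc to those on the disc with radius smaller by $d$. We use this $n$ times with $d=c/n$ in the iterated integral which defines $\Phi_n$. On a fixed smaller disc we obtain, for a constant $A$,
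\[
|\Phi_n|+|\partial_x\Phi_n|+|\partial_x^2\Phi_n|\le\frac{C(Cn^2)^ns^{n+1}}{(n+1)!}\le Cs\,(Ans/2)^n .
\]
Let $\chi$ be smooth and decreasing, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $\chi_n(s):=\chi(Ans)$ and $\Phi:=\sum_{n\ge0}\chi_n\Phi_n$. The sum is finite for $s>0$.

On the support of $\chi_n$ we have $Ans/2\le1/2$. Hence $\Phi=\Phi_0+O(s^2)$ and $|\Phi_x|+|\Phi_{xx}|\le Cs$. Moreover
\[
(\partial_s+\LX)\Phi-h=\sum_{n\ge0}\big[(\chi_n-\chi_{n+1})\LX\Phi_n+\chi_n'\Phi_n\big].
\]
The $n$-th term is bounded by $C(n+1)2^{-n}$, and it vanishes unless $n+1\ge1/(2As)$. So the sum is $O(e^{-c/s})$, and therefore $\Phi_s=h+O(s)$. The bound $\Phi\ge\ell s/2$ follows if $\rho$ is small.
\end{proof}

Set $v:=u-\Phi$. By \eqref{obst} and Lemma \ref{l-corr},
\begin{align}\label{veq}
\cL v=-h\one_{\{u=0\}}+O(e^{-c/s}),\qquad v\le-\ell s/2\ \text{ on }\{u=0\},\qquad v(0,\cdot)=u(0,\cdot).
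\end{align}
Let $\zeta(y)\in[0,1]$ be smooth, equal to $1$ on $[-\rho,\rho]$ and supported in $[-2\rho,2\rho]$. We introduce self-similar variables by
\[
s=r^2=e^{-\theta},\qquad y=r\xi,\qquad w(\theta,\xi):=s^{-1}\zeta(y)v(s,y).
\]
Functions of $\theta$ will also be regarded as functions of the scale $r$. A dot denotes $d/d\theta$.

Let $\gamma(d\xi):=(4\pi)^{-1/2}e^{-\xi^2/4}d\xi$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and the norm of $L^2(\gamma)$. The operator $\cA:=-\partial_\xi^2+\frac\xi2\partial_\xi-1$ is self-adjoint on this space, with eigenvalues $j/2-1$, $j\ge0$. Its normalised eigenfunctions $e_j$ are Hermite polynomials, which we take with positive leading coefficient. From \eqref{veq} we obtain
\begin{align}\label{weq}
w_\theta+\cA w=f+g,\qquad f:=h\one_{\{u=0,\ |y|<\rho\}},\qquad\|g\|\le Cr\|w_\xi\|+Ce^{-c/s}.
\end{align}
Here $g$ collects the drift term $r\beta w_\xi$, the error of the corrector, and bounded terms supported in $\{|\xi|\ge\rho/r\}$. We define
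\[
I:=\|w\|^2,\quad D:=\|w_\xi\|^2-\|w\|^2,\quad J:=-\langle f,w\rangle,\quad N:=\frac DI,\quad\omega(r):=r^2\|w\|,
\]
and add a subscript $z$ when the centre matters. The quotient $N\ge-1$ is the frequency.

By Lemma \ref{l-basic}(i) we have $|w|+|w_\xi|\le C(1+\xi^2)$, so $I$ and $D$ are bounded. Since $w\le-\ell/2$ where $f\neq0$, we also have
\begin{align}\label{fJ}
0\le f\le C\min\{|w|,w^2\},\qquad c\|f\|^2\le J\le CI .
\end{align}

\begin{lemma}\label{l-freq}
There are $r_0,C_1>0$ such that $I>0$ for $z\in\cK$ and $r\le r_0$, and the following hold in that range.
\begin{itemize}
\item[(i)] $2+N^+(r)\le(2+N^+(r'))\exp(C(r')^{2\alpha})$ for $r\le r'\le r_0$. Moreover $N\le C$ and $\|g\|\le Cr\|w\|$.
\item[(ii)] The energy $E:=D+C_1e^{-\alpha\theta}$ is decreasing in $\theta$.
\item[(iii)] $r\omega'(r)/\omega(r)=2+2N+2J/I+O(r)$ for a.e.~$r$.
\item[(iv)] $|v|\le C\omega(r)$ on $Q_r^+$, $\ |w|\le C(1+|\xi|)^C\|w\|$, and $\|f\|\le C\|w\|^2$.
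\end{itemize}
\end{lemma}
\begin{proof}
Fix $\eta\in(0,\rho)$. By Assumption \ref{ass} and compactness, $v(0,\eta)\ge c_\eta>0$ for $z\in\cK$. By uniform continuity $v\ge c_\eta/2$ on a rectangle $[0,s_\eta]\times[\eta-d_\eta,\eta]$. Hence $I\ge c'_\eta e^{-\eta^2/(4s)}$ for $s\le s_\eta$. If $\eta$ is small, this absorbs the exponential term in \eqref{weq}, and for small $s$ we get
\begin{align}\label{g}
\|g\|^2\le Cs\,(\|w_\xi\|^2+\|w\|^2)=Cs\,(N+2)I .
\end{align}

Almost everywhere on $\{f\ne0\}$ we have $u=u_s=u_y=0$. There, by \eqref{corr},
\[
w_\theta=\Phi_s-\frac\Phi s+\frac{y\Phi_y}{2s}=O\big(s^\alpha(1+|\xi|)\big).
\]
The identity $\|\xi w\|^2=2\|w\|^2+4\langle\xi w,w_\xi\rangle$ gives $\|\xi w\|^2\le C(N+2)I$. With $f\le Cw^2$ this yields
\begin{align}\label{fw}
|\langle f,w_\theta\rangle|\le Cs^\alpha(N+2)I .
\end{align}

The function $\zeta v$ is in $W^{1,2}_p$ and has compact support in $y$. So $I$ and $D$ are locally absolutely continuous, and \eqref{weq} gives
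\begin{align}
\dot I&=-2D-2J+2\langle g,w\rangle,\label{Idot}\\
\dot D&=2\langle\cA w,w_\theta\rangle=-2\|w_\theta-g/2\|^2+\tfrac12\|g\|^2+2\langle f,w_\theta\rangle.\label{Ddot}
\end{align}
Since $(N+2)I=D+2I$ is bounded, \eqref{g} and \eqref{fw} give $\dot D\le Cs^\alpha$. This proves (ii).

By \eqref{Idot} and the Cauchy--Schwarz inequality,
\[
I\,\|w_\theta-g/2\|^2\ge\langle w_\theta-g/2,w\rangle^2=\big(D+J-\tfrac12\langle g,w\rangle\big)^2 .
\]
Inserting this in $I^2\dot N=I\dot D-D\dot I$ and expanding, we find
\[
I^2\dot N\le-2(D+J)J+2J\langle g,w\rangle+I\big(\tfrac12\|g\|^2+2\langle f,w_\theta\rangle\big).
\]
Where $N\ge0$ the first term is non-positive, so \eqref{fJ}--\eqref{fw} give $\dot N\le Ce^{-\alpha\theta}(N+2)$. Integrating the derivative of $\log(2+N^+)$ proves the first claim in (i). At the fixed scale $r_0$ we have $I\ge c$ and $D\le C$. Hence $N\le C$ for $r\le r_0$, and \eqref{g} completes (i).

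Part (iii) follows from $r\omega'/\omega=2-\dot I/I$ and \eqref{Idot}. In particular,
\begin{align}\label{doub}
\omega(r')\le(r'/r)^C\omega(r)\quad\text{for }r\le r'\le r_0,\qquad\text{and}\qquad\omega(r)\ge cr^C .
\end{align}

For (iv), note that \eqref{veq} gives $\sgn(v)\cL v\ge-Ce^{-c/s}$. Hence $W:=|v|+C\int_0^se^{-c/s'}ds'$ is a subsolution, and $W(s,Y_s)$ is a submartingale. Fix $K\ge2$ and let $r$ be small. By the definition of $\omega$ and by \eqref{doub}, the mean of $W^2$ over $[2r^2,3r^2]\times[-2Kr,2Kr]$ is at most $C_K\omega(r)^2$. The local maximum estimate gives $W(2r^2,y)\le C_K\omega(r)$ for $|y|\le Kr$. Lemma \ref{l-growth} now gives the first bound.

If $|y|\le r_0$, the second bound follows from the first at scale $\max\{r,|y|\}$ and from \eqref{doub}. If $|y|>r_0$, it follows from $|v|\le C$, $\omega\ge cr^C$ and $|\xi|>r_0/r$. The third bound follows from the second and $f\le Cw^2$.
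\end{proof}

The next lemma describes $u$ at scales where $\|w\|$ is small. The relevant time scale is then $\omega(r)$, which is much shorter than $r^2$.

\begin{lemma}\label{l-lin}
Let $z_n\to z$ in $\cK$ and $r_n\downarrow0$. Put $\eps_n:=\omega_{z_n}(r_n)$ and $h_0:=h(z)$, and assume that $\delta_n:=\eps_n/r_n^2\to0$. Along a subsequence there is a polynomial $P(s,y)$ with $P_s+P_{yy}=0$ such that $w_{z_n}/\|w_{z_n}\|$, taken at scale $r_n$, tends to $P(1,\cdot)$ in $L^2(\gamma)$. Moreover, with $p:=P(0,\cdot)$:
\begin{itemize}
\item[(i)] $\eps_n^{-1}u(z_n+(\eps_ns,r_ny))\to(h_0s+p(y))^+$ locally uniformly on $\RR^2$;
\item[(ii)] on each compact subset of $\{h_0s+p(y)<0\}$, $u(z_n+(\eps_ns,r_ny))=0$ for large $n$;
\item[(iii)] $p\not\equiv0$ and $yp(y)\ge0$ for all $y$.
\end{itemize}
\end{lemma}
\begin{proof}
We centre the coordinates at $z_n$ and set $v_n(s,y):=\eps_n^{-1}v(r_n^2s,r_ny)$. Fix $K\ge2$. By Lemma \ref{l-freq}(iv) and \eqref{doub} we have $|v_n|\le CK^C$ on $Q_{2K}^+$ for large $n$. By \eqref{veq}, the points of $Q^+_{2K}$ which correspond to zeros of $u$ therefore satisfy $s<A_K\delta_n$, for a constant $A_K$. In the rest of $Q_{2K}^+$,
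\[
(\partial_s+\partial_y^2+r_n\beta\partial_y)v_n\to0\quad\text{uniformly,}
\]
because $\eps_n\ge cr_n^C$. Hence the $v_n$ are uniformly H\"older continuous on $[A_K\delta_n,K^2]\times[-K,K]$.

A diagonal argument gives a continuous function $P$ on $[0,\infty)\times\RR$ such that $\sup|v_n-P|\to0$ on these sets. It solves $P_s+P_{yy}=0$ and has polynomial growth, so it is a polynomial by the interior derivative estimates. Convergence in $L^2(\gamma)$ follows from Lemma \ref{l-freq}(iv) and dominated convergence. Thus $\|P(1,\cdot)\|=1$. A polynomial solution is determined by its values at one time, so $p\not\equiv0$.

To prove (i), fix $A\ge A_K$. By \eqref{corr}, uniformly for $|y|\le K$,
\[
\eps_n^{-1}u(A\eps_n,r_ny)=\eps_n^{-1}\Phi(A\eps_n,r_ny)+v_n(A\delta_n,y)\to h_0A+p(y).
\]
Let $|s|<A$ and $|y|\le K-1$, and start the process at $(\eps_ns,r_ny)$. We use \eqref{dpp}, with $\bar\tau$ the first moment at which time reaches $A\eps_n$ or $|Y-r_ny|=\delta_n^{1/4}r_n$.

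By \eqref{exit}, the second kind of exit has probability at most $2\exp(-\delta_n^{-1/2}/(32A))=o(\delta_n)$. The payoff is $O(r_n^2)$ by Lemma \ref{l-basic}(i), so this event contributes $o(\eps_n)$. On the complementary event the payoff is non-positive if $\tau<\bar\tau$, and if $\tau=\bar\tau$ it equals
\[
\eps_n\big(h_0A+p(y)-h_0(A-s)+o(1)\big)=\eps_n\big(h_0s+p(y)+o(1)\big).
\]
This gives the upper bound in (i). Stopping at once or at $\bar\tau$ gives the lower bound. All errors are uniform in $(s,y)$, and $K$ and $A$ are arbitrarily large.

Let $(s,y)$ range over a compact subset of $\{h_0s+p(y)<0\}$. If $\eta>0$ is small, (i) gives $u=o(\eps_n)$ on $(\eps_ns,r_ny)+Q^+_{\eta\sqrt{\eps_n}}$. Then Lemma \ref{l-basic}(ii) proves (ii).

Finally, $u(0,y)=0$ for $y\le0$, so (i) gives $p\le0$ there. Also $u(0,y)>0$ for $y>0$, so (ii) gives $p\ge0$ there.
\end{proof}

We now state and prove the main result. The statement is in the original variable $x$.

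\begin{theorem}\label{th-an}
Assume (\textbf{A.1})--(\textbf{A.4}) and Assumption \ref{ass}, and let (\textbf{C.1}) and (\textbf{C.3}) hold at $t_0\in(0,T)$. Put $h_0:=-H(t_0,b(t_0))$. Then exactly one of the following holds.
\begin{itemize}
\item[(R)] $b$ is $1/2$-H\"older continuous near $t_0$, and $\sup_{0\le x\le r}(V-G)(t_0,b(t_0)+x)\ge cr^2$ for small $r$.
\item[(S)] There are an odd integer $k\ge3$ and $a>0$ such that, as $(s,x)\to0$,
\begin{gather}
(V-G)(t_0+s,b(t_0)+x)=(h_0s+ax^k)^++o(|s|+|x|^k),\label{prof}\\
b(t_0+s)-b(t_0)\sim-\sgn(s)\,(h_0|s|/a)^{1/k}.\label{asym}
\end{gather}
Moreover $b$ is $1/k$-H\"older continuous near $t_0$, and (R) holds at all other times near $t_0$.
\end{itemize}
In case (S) we call $t_0$ a singular time of order $k$.
\end{theorem}
\begin{proof}
The two cases clearly exclude each other. Passing from $y$ to $x$ only changes the constants, so we keep the variable $y$.

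\emph{Step 1: continuity.} We first claim that
\begin{align}\label{comp}
c\,\omega_z(r)\le m_z(r)\le C\omega_z(r)\qquad\text{for }z\in\cK\text{ and small }r .
\end{align}
The upper bound is contained in Lemma \ref{l-freq}(iv). Suppose that $m_{z_n}(r_n)/\omega_{z_n}(r_n)\to0$ with $r_n\downarrow0$. Since $\omega\le Cr^2$, Lemma \ref{l-blow} shows that the corresponding blow-ups are linear in $s\ge0$, with slope equal to the limit of $h(z_n)$. By \eqref{corr} and dominated convergence, $\|w_{z_n}\|\to0$ at scale $r_n$. Lemma \ref{l-lin} then gives $m_{z_n}(r_n)/\omega_{z_n}(r_n)\to\max_{[0,1]}p>0$ along a subsequence. This contradiction proves \eqref{comp}.

Take $\cK=\{z_0\}$ and suppose that $b$ is discontinuous at $t_0$. By Lemma \ref{l-crit}(i) and \eqref{comp} we have $\omega(r)=o(r^2)$, so Lemma \ref{l-lin} applies. By its part (iii) there are $y<0$ and $s>0$ with $h_0s+p(y)<0$. Then $u(\eps_ns,r_ny)=0$ for large $n$, contrary to the first claim of Lemma \ref{l-crit}(i).

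So $b$ is continuous at $t_0$, and by Remark \ref{rem} it is continuous near $t_0$. From now on $\cK$ is the graph of $b$ over a short interval centred at $t_0$.

\emph{Step 2: negative energy.} Suppose that $E_{z_0}(\theta_1)<0$ for some $\theta_1$. The map $z\mapsto E_z(\theta_1)$ is continuous. By Lemma \ref{l-freq}(ii) we get $I_z\ge-D_z\ge-E_z\ge c$ for $\theta\ge\theta_1$ and $z\in\cK$ near $z_0$. Thus $m_z(r)\ge cr^2$ by \eqref{comp}, and (R) follows from Lemma \ref{l-crit}(ii).

\emph{Step 3: non-negative energy.} In the rest of the proof $E_{z_0}\ge0$ for all $\theta$. Then \eqref{Idot} gives $\dot I\le-2J+Ce^{-\alpha\theta}$. Hence $J$ is integrable at infinity, and so is $\|f\|^2$ by \eqref{fJ}. Every blow-up at $z_0$ therefore solves $U_s+U_{yy}=h_0$ in $\{s>0\}$. Lemma \ref{l-blow} shows that $\|w\|\to0$ as $\theta\to\infty$. By Lemma \ref{l-freq},
\begin{align}\label{pert}
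\|w_\theta+\cA w\|\le\eps(\theta)\|w\|,\qquad\eps(\theta):=C\big(\|w\|+e^{-\theta/2}\big)\to0 .
\end{align}

Let $a_j:=\langle w,e_j\rangle$, $I_j:=\sum_{i\le j}a_i^2$ and $\pi_j:=I_j/I$. Projecting \eqref{pert} gives
\[
\dot I_j\ge-(j-2)I_j-2\eps I,\qquad\dot I-\dot I_j\le-(j-1)(I-I_j)+2\eps I,
\]
and so $\dot\pi_j\ge\pi_j(1-\pi_j)-2\eps$. For any $\eta>0$ and large $\theta$, the function $\pi_j$ thus increases at a definite rate while it lies in $[\eta,1-\eta]$. Hence each $\pi_j$ tends to $0$ or to $1$. Since $\frac{j+1}2(1-\pi_j)\le N+1\le C$, the limit is $1$ for large $j$.

Let $k$ be the least index with $\pi_k\to1$. Then
\begin{align}\label{mode}
a_k^2/I\to1,\qquad\dot a_k=\big(1-k/2+O(\eps)\big)a_k\quad\text{for large }\theta.
\end{align}
Every polynomial given by Lemma \ref{l-lin} with $z_n=z_0$ therefore has $P(1,\cdot)=\pm e_k$. That is, $P(s,y)=\pm s^{k/2}e_k(y/\sqrt s)$, and $p(y)$ is a positive multiple of $\pm y^k$. Lemma \ref{l-lin}(iii) forces $k$ to be odd and the sign to be $+$. If $k=1$, then $|a_k|$ grows by \eqref{mode}, contrary to $\|w\|\to0$. So $k\ge3$, and from $N+1\ge\frac k2a_k^2/I$ we get
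\begin{align}\label{Nlow}
\liminf_{\theta\to\infty}N\ge k/2-1\ge1/2 .
\end{align}

By \eqref{mode}, $\|w\|$ decays exponentially. Hence $\eps$ is integrable and $a_ke^{(k/2-1)\theta}$ has a finite, positive limit. So does $\omega(r)/r^k$. Lemma \ref{l-lin} now gives $a>0$ such that
\begin{align}\label{lim}
r^{-k}u(r^ks,ry)\to(h_0s+ay^k)^+\qquad\text{locally uniformly as }r\downarrow0 .
\end{align}
It also gives $u(r^ks,ry)=0$ for small $r$ whenever $h_0s+ay^k<0$. The limit \eqref{lim} is \eqref{prof}. Taking $s=\pm1$ in the two statements gives \eqref{asym}.

\emph{Step 4: nearby times.} Let $z=(t,b(t))$ with $t\ne t_0$ close to $t_0$, and write $b(t)-b(t_0)=\pm d$ with $d>0$. By \eqref{asym} we have $h_0(t-t_0)\sim\mp ad^k$. For each fixed $\lambda\in(0,1]$, \eqref{lim} then gives
\[
d^{-k}m_z(\lambda d)\to a\big((\lambda\pm1)^k\mp1\big)\in[a\lambda,\,2^ka\lambda]
\]
as $t$ tends to $t_0$ from the corresponding side. By \eqref{comp} there is $C_2$, independent of $\lambda$, such that
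\begin{align}\label{ratio}
\omega_z(d)\le C_2\lambda^{-1}\omega_z(\lambda d)\quad\text{and}\quad\omega_z(\lambda d)\ge\lambda d^k/C_2
\end{align}
when $t$ is close enough to $t_0$. Fix $\lambda$ with $\lambda^{-1/2}>C_2$.

If $N_z\ge0$ at all scales in $[\lambda d,d]$, Lemma \ref{l-freq}(iii) gives $\omega_z(d)\ge\lambda^{-3/2}\omega_z(\lambda d)$ for small $d$. This contradicts \eqref{ratio}. So $N_z<0$ at one of those scales. By Lemma \ref{l-freq}(i), for $t$ close to $t_0$,
\begin{align}\label{Nup}
N_z(r)\le1/4\qquad\text{for all }r\le\lambda d .
\end{align}
Steps 2 and 3 apply with $z$ in place of $z_0$. Since \eqref{Nup} excludes \eqref{Nlow}, the point $z$ falls under Step 2. Hence (R) holds at $t$.

\emph{Step 5: the H\"older bound.} By Lemma \ref{l-crit}(ii) it remains to show that $m_z(r)\ge cr^k$ for small $r$, uniformly for $z\in\cK$ near $z_0$.

Lemma \ref{l-freq}(iv) gives $J/I\le C\|w\|$. By Lemma \ref{l-freq}(iii) and \eqref{Nup} there is $\eta>0$ such that $r\omega_z'/\omega_z\le3\le k$ whenever $r\le\lambda d$ and $\|w_z\|\le\eta$. The last inequality holds in particular if $\omega_z(r)/r^k\le\eta$. Thus $\omega_z(r)/r^k$ is decreasing in $r$ wherever it is below $\eta$. With \eqref{ratio} this gives
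\[
\frac{\omega_z(r)}{r^k}\ge\min\Big\{\eta,\frac{\omega_z(\lambda d)}{(\lambda d)^k}\Big\}\ge c\qquad\text{for }r\le\lambda d,
\]
and \eqref{comp} gives the bound on $m_z$ in this range.

Let $L$ be a large constant. If $r\ge Ld$, the point $(t,b(t)+r)$ equals $z_0+(r^ks,ry)$ with $|s|\le CL^{-k}$ and $|y-1|\le1/L$. Then \eqref{lim} gives $m_z(r)\ge ar^k/2$ for small $r$. This also covers $z=z_0$. Finally, if $\lambda d\le r\le Ld$, then $m_z(r)\ge m_z(\lambda d)\ge cr^k$.
\end{proof}

Covering a compact interval by finitely many of the neighbourhoods given by Theorems \ref{th-mon} and \ref{th-an}, we obtain a global statement.

\begin{coroll}
Assume (\textbf{A.1})--(\textbf{A.4}) and Assumption \ref{ass}. Suppose that at each time in $(0,T)$ condition (\textbf{C.1}) holds, together with one of the following: (\textbf{C.2}), (\textbf{C.3}), or $b$ is increasing near that time. Then $b$ is continuous on $(0,T)$, and each compact subinterval contains finitely many singular times. On that subinterval $b$ is $1/k$-H\"older, where $k$ is the largest of their orders, or $k=2$ if there are none.
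\end{coroll}

\section{Sharpness of the exponents}

In this section $X=\sqrt2B$, so that $\LX=\partial_x^2$. We translate time so that the point of interest is $t_0=0$. The first example shows that all the orders allowed by Theorem \ref{th-an} occur. It is in the spirit of the higher order profiles of \cite{HV}. To check Assumption \ref{ass} we count sign changes, a device also used in \cite{DNS} and \cite{Mu}.

\begin{prop}\label{p-k}
Let $k\ge3$ be odd. There is a polynomial $\psi$ such that the problem on $[-1,1]$ with gain $G(t,x)=-t+\psi(x)^+\one_{\{t=1\}}$ satisfies (\textbf{A.1})--(\textbf{A.4}) and Assumption \ref{ass}, has $H\equiv-1$, and has a singular time of order $k$ at $t_0=0$.
\end{prop}
\begin{proof}
Constants in this proof depend only on $k$. Let
\[
P_j(t,x):=\sum_{2i\le j}\frac{(-t)^ix^{j-2i}}{i!\,(j-2i)!}.
\]
These polynomials solve $(\partial_t+\partial_x^2)P_j=0$ and $\partial_xP_j=P_{j-1}$. For $t>0$, $P_j(t,\cdot)$ is a rescaled Hermite polynomial with $j$ simple real zeros. Take $K$ large, $\eps:=K^{-k-1}$ and $\eta:=\eps^2$. For $a=(a_0,\dots,a_{k-1})\in[-\eta,\eta]^k$ put
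\[
\psi_a:=t+\eps P_k-\sum_{j<k}a_jP_j,
\]
and take $\psi=\psi_a(1,\cdot)$ in the gain. The value function is continuous and (\textbf{A.1})--(\textbf{A.4}) hold by the general theory. For $t<1$ the function $u_a:=V-G$ is
\[
u_a(t,x)=\sup_{t\le\tau\le1}\EE_{t,x}\big[\psi(X_1)^+\one_{\{\tau=1\}}-(\tau-t)\big],
\]
and it solves $(\partial_t+\partial_x^2)u_a=\one_{\{u_a>0\}}$ with terminal value $\psi^+$.

Let $\Gamma_s$ be the centred Gaussian density with variance $2s$. For a measure $\nu$ write $\Pi[\nu](t,x):=\int_{\{s>t\}}\Gamma_{s-t}(x-y)\,\nu(ds,dy)$. Duhamel's formula gives
\begin{align}\label{duh}
u_a=\psi_a+\Pi[\nu_a],\qquad\nu_a:=\one_{\{u_a=0,\ s<1\}}\,ds\,dy+\delta_1(ds)\,\psi(y)^-dy .
\end{align}
For large $K$ we have $\psi>0$ on $[-2K,\infty)$ and $\psi(y)^-\le|y|^k$.

\emph{Step 1: choice of $a$.} Let $\Lambda:=\{0<s\le1,\ y\le-Ks^{1/k}\}$. If $(s,y)\in\Lambda$, $0\le t<s$ and $x\ge y/2$, then $x-y\ge|y|/2\ge\sqrt s$. Hence, for $j\le k+1$,
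\[
|\partial_x^j\Gamma_{s-t}(x-y)|\le C|x-y|^{-j-1}e^{-(x-y)^2/(8(s-t))}\le\Theta(s,y):=Cs^{-1-k/2}e^{-y^2/(32s)} .
\]
On $\Lambda$ we have $y^2/s\ge K^2s^{-1/3}$. Therefore, for large $K$ and all $a$,
\begin{align}\label{small}
\int_\Lambda s^{-1}\Theta\,d\nu_a\le Ce^{-cK^2}\le\eta .
\end{align}
For a restriction $\nu$ of $\nu_a$ to a subset of $\Lambda$, define $c_j(\nu):=\int(\partial_x^j\Gamma_s)(-y)\,\nu(ds,dy)$.

By \eqref{small} the map $a\mapsto(c_j(\nu_a|_\Lambda))_{j<k}$ sends $[-\eta,\eta]^k$ into itself. It is also continuous. Indeed, $u_a$ depends continuously on $a$, locally uniformly. So $\one_{\{u_a=0\}}=1-(\partial_t+\partial_x^2)u_a$ is weak-$*$ continuous in $L^\infty$, and $\Theta$ is integrable on $\Lambda$. By Brouwer's theorem the map has a fixed point $a$. We use this $a$ and write $u=u_a$.

\emph{Step 2: location of the stopping set.} Let $\nu$ be as above and $0\le t<1$. Suppose that $x\ge y/2$ for $\nu$-almost all $(s,y)$ with $s>t$. Along the two segments joining $(0,0)$, $(t,0)$ and $(t,x)$, the function $\Pi[\nu]$ solves the backward heat equation, and its space derivatives of order at most $k+1$ are bounded by $\eta$. Taylor's formula along these segments gives
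\begin{align}\label{tay}
\Big|\partial_x^i\Big(\Pi[\nu]-\sum_{j<k}c_j(\nu)P_j\Big)(t,x)\Big|\le C\eta\,(|x|+\sqrt t)^{k-i},\qquad i=0,1.
\end{align}

Let $0<t<1$ and $x\ge-Kt^{1/k}$. Then \eqref{tay} applies to the restriction $\nu$ of $\nu_a$ to $\Lambda\cap\{s\ge2^kt\}$. By \eqref{small} we have $|c_j(\nu)-a_j|\le2^k\eta t$. Since $\nu\le\nu_a$, \eqref{duh} yields
\[
u(t,x)\ge t+\eps P_k(t,x)-C\eta\,(|x|^k+t)\ge t/2
\]
for large $K$. In the last step we used $|P_k|+|x|^k\le CK^kt$ if $x\le0$, and $P_k\ge x^k/(2\,k!)-Ct$ if $x\ge0$.

Thus $\nu_a$ is carried by $\Lambda$ in $\{s>0\}$, and $u=\psi_a+\Pi[\nu_a|_\Lambda]$ for $t\ge0$. Fix $L=L(k)$ such that the zeros of $P_{k-1}(1,\cdot)$ lie in $(-L,L)$, and take $K\ge2L$. Then \eqref{tay} with $\nu=\nu_a|_\Lambda$ gives
\begin{align}
u(0,x)&=\big(\eps/k!+O(\eta)\big)x^k&&\text{for }x\ge0,\label{ex0}\\
u_x(t,x)&=\eps P_{k-1}(t,x)+O\big(\eta\,t^{(k-1)/2}\big)&&\text{for }0<t<1,\ |x|\le L\sqrt t.\label{ex1}
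\end{align}

\emph{Step 3: Assumption \ref{ass}.} We claim that $u_x(t,\cdot)$ changes sign at most $k-1$ times. If stopping is restricted to a grid of mesh $\delta$ in $[t,1]$, the value changes by at most $\delta$. The restricted value is obtained from $\psi^+$ by iterating $\phi\mapsto(\Gamma_\delta*\phi-\delta)^+$. Convolution with a Gaussian does not increase the number of sign changes of $\phi'$ (cf.~\cite{Ka}), and neither does taking the positive part of $\phi$. The derivative of $\psi^+$ has at most $k-1$ sign changes. A bound on the number of changes of monotonicity passes to pointwise limits, so the claim follows.

Let $0<t<1$. For large $K$, \eqref{ex1} shows that $u_x(t,\cdot)$ is positive at $\pm L\sqrt t$ and has $k-1$ sign changes between these points. Hence $u_x(t,x)\ge0$ for $|x|\ge L\sqrt t$. Since $u(t,x)>0$ for $x\ge-L\sqrt t$, the set $\{u(t,\cdot)>0\}$ is an interval unbounded above. Letting $t\downarrow0$ shows that $u(0,\cdot)$ is increasing. By dynamic programming and translation invariance, so is $u(t,\cdot)$ for $t<0$.

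It remains to see that $b$ is finite. We have $u\ge\psi_a>0$ for large $x$. Since $k$ is odd, $\psi^+$ vanishes near $-\infty$, and $u\le\EE_{t,x}[\psi(X_1)^+]\to0$ as $x\to-\infty$, uniformly in $t$. If $u(t,x)>0$ for a very negative $x$, the maximum principle for $u(s,y)-\frac14(y-x)^2$ on $\{u>0\}\cap([t,1]\times[x-1,x+1])$ gives a point of that rectangle with $u>1/4$. This is impossible, so Assumption \ref{ass} holds.

By \eqref{ex0} we have $b(0)=0$, and $u(0,\cdot)$ vanishes there to order exactly $k$. Theorem \ref{th-an} shows that $0$ is a singular time of order $k$.
\end{proof}

The second example shows that $1/2$ cannot be replaced by a larger exponent in Theorem \ref{th-mon} or in case (R) of Theorem \ref{th-an}.

\begin{prop}
For each $\lambda\in(\frac12,1)$ there is a problem which satisfies (\textbf{A.1})--(\textbf{A.4}), Assumption \ref{ass} and (\textbf{C.1})--(\textbf{C.3}), whose boundary is increasing, and for which $b(0)-b(t)\sim c|t|^\lambda$ as $t\uparrow0$.
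\end{prop}
\begin{proof}
Let $\Psi(\xi):=\EE[((\xi+\sqrt2B_1)^-)^{2\lambda}]$. This function is smooth, positive and convex, and $\Psi'$ is bounded on $[-1,\infty)$. Set
\[
q(t,x):=x+|t|^\lambda\Psi\big(x/\sqrt{|t|}\big)\quad\text{for }t<0,\qquad q(t,x):=x\quad\text{for }t\ge0 .
\]
Then $q_t+q_{xx}=0$ in $\{t<0\}\cup\{x>0\}$.

Let $t_1>0$ be small and $-t_1\le t<0$. On $\{x\ge-\sqrt{|t|}\}$ we have $\frac12\le q_x\le1$, and $q(t,\cdot)$ has a unique zero $b(t)\sim-\Psi(0)|t|^\lambda$ there. Put $b(t):=0$ for $t\ge0$. Since $q_t=-q_{xx}\le0$, the function $b$ is increasing.

Let $h(t):=q_x(t,b(t))$. By the implicit function theorem, $b(t)/\sqrt{|t|}$ and $h(t)$ are smooth functions of $|t|^{\lambda-1/2}$ for $t<0$, and $h(0-)=1$. Hence $h$ is H\"older continuous. Define $u(t,x):=\int_{b(t)}^xq(t,y)\,dy$ for $x>b(t)$, and $u:=0$ otherwise. Then $u_t$ and $u_{xx}$ are bounded, and $u_t+u_{xx}=h(t)\one_{\{x>b(t)\}}$. On $[-t_1,t_1]$ take
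\[
G(t,x):=-\int_0^th(s)\,ds+\tfrac12(x^+)^2\one_{\{t=t_1\}} .
\]
It\^o's formula shows that $V-G=u$ for $t<t_1$. So $b$ is the optimal boundary and $H=-h(t)$, and all the stated conditions hold.
\end{proof}

Our results do not cover boundary points at which $H$ vanishes. Nor do they cover smooth data which satisfy neither (\textbf{C.2}) nor (\textbf{C.3}), unless $b$ is increasing. For such data the corrector of Lemma \ref{l-corr} is not available.

\end{document}
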